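# Tight Bounds on Exact Relational Summaries for Nested Mutable References in Rust

Claude

*Autonomous unpublished manuscript*

**Abstract.** RustHorn represents a mutable reference by its current value and a prophecy of its final value, so the representation doubles with each level of nesting. We determine how much of this cost is necessary for exact relational function summaries in RustHorn's core calculus. For functions that take $n$ references of depth $d$ to $b$-bit data and return unit, RustHorn's summary predicate ranges over $nb2^d$ bits. We prove that the optimum is $2nb+\sum_{i=1}^{d-1}\min(nb2^i,\log n!)$ bits, up to a factor $1-O(\log n/\sqrt n)$. Thus RustHorn is asymptotically optimal, including the leading constant, when $b2^{d-1}\le\log(n/e)$. At greater depths a mixture of prophecies and permutations is asymptotically optimal. For $n\ge2^{20}$, the lower bound holds up to a constant factor even if callers create no references except those in the arguments.

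## 1 Introduction

A verifier based on constrained Horn clauses (CHCs) typically describes each function by one predicate, its *summary*. Callers see the function only through this predicate, and the solver has to find an interpretation for it. It is therefore natural to ask how small its arguments can be.

RustHorn, due to Matsushita, Tsukada and Kobayashi [1], obtains summaries that mention neither addresses nor memory. A mutable reference becomes a pair $\langle v,p\rangle$, where $v$ is the current value of the target and the *prophecy* $p$ is its value when the borrow ends. For example, consider the following function.

```rust
fn exch<'a, 'b>(x: &'a mut &'b mut bool, y: &'a mut &'b mut bool) {
  std::mem::swap(x, y)
}
```

Each argument is represented by four Booleans:

$$\mathit{Exch}\bigl(\langle\langle u,p\rangle,\langle u',p'\rangle\rangle,\ \langle\langle v,q\rangle,\langle v',q'\rangle\rangle\bigr)\impliedby u'=v\land p'=q\land v'=u\land q'=p.$$

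At depth $d$, a chain of $d$ pointers to a single Boolean takes $2^d$ Booleans. This paper asks whether another encoding could do better.

### 1.1 Challenges in Bounding Summaries

For one reference to a Boolean, the exponential cost is avoidable, since the function can only read and overwrite the Boolean. With $n$ references, it can also permute the inner references at each of $d-1$ levels. Recording a permutation takes $\log n!$ bits per level. RustHorn never records one, and spends $nb2^i$ bits at level $i$ instead.

Neither representation dominates the other, and a third might beat both. A lower bound must allow a summary to encode all arguments jointly and to come from any analysis of the function body.

There is a second difficulty. The direct way to observe all $2^d$ components of a reference uses a caller that itself holds on the order of $2^d$ references. A bound proved that way is only linear in the caller's memory. It leaves open an encoding that inspects the size of the program and then uses a constant number of bits per memory cell.

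### 1.2 Our Approach: Summaries as Certificates

We regard a function and its caller as two parties who want to certify that their combination can return. One tuple of the summary is such a certificate. The number of tuples is therefore bounded below by a rectangle covering number, as in nondeterministic communication complexity [10].

**Key Idea.** To overcome the second difficulty, we show that *ending a level of borrows can square an unknown permutation in place*. Suppose the function permutes the references at the topmost inner level by an involution $\pi$. The caller then releases the levels one by one, each time permuting the targets of the references it holds by an involution $\sigma$. The data end up permuted by

$$(\pi\sigma)^{2^{d-1}}\sigma .$$

The function's permutation has been used exponentially often, with no new borrow. We refine this to make the two parties evaluate a long interleaved product in a large group.

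**Contributions.** We work in the calculus COR of [1], with functions that take $n$ mutable references of depth $d$ to $b$-bit data and return unit. A *summary scheme* assigns to each such function a subset of a fixed set $W$ and interprets nondeterministic choice as union. It is *exact* for a class of callers if the summary determines which of them can return. Its *width* is $\log|W|$. Logarithms are binary. Put

$$E(n,b,d):=2nb+\sum_{i=1}^{d-1}\min\bigl(nb2^i,\ \log n!\bigr).$$

- The least width of a scheme that is exact for all callers lies between $E-(d-1)\lceil\sqrt n\rceil\log(30n^2)$ and $E$ (Theorem 1). If $b2^{d-1}\le\log(n/e)$, then $E$ is precisely RustHorn's width.
- If such schemes represent each argument by a finite sort and have a finite global component, both independent of $n$, then that sort has at least as many values as RustHorn's (Corollary 1).
- For $n\ge2^{20}$, width $E/500$ is necessary even for callers that create only the $nd$ references in the arguments (Theorem 2).

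§2 gives the definitions. §3 proves Theorem 1, and §4 proves Theorem 2 and discusses the scope of both. §5 covers related work and §6 concludes. Three lemmas are proved in the appendices.

## 2 Setting: Summaries of COR Functions

We write $[n]=\{0,\dots,n-1\}$ and $S_n$ for the permutations of $[n]$. Permutations compose from right to left.

### 2.1 The Language and Its CHC Representation

Fix $n,b,d\ge1$. We use the types

$$T_0:=\mathsf{bool}^b,\qquad T_i:=\mathsf{mut}_{\alpha_i}\,T_{i-1}\quad(1\le i\le d)$$

and the signature

$$\varSigma:=\langle\alpha_1,\dots,\alpha_d\mid\alpha_d\le\dots\le\alpha_1\rangle\,(x_0\colon T_d,\dots,x_{n-1}\colon T_d)\to\mathsf{own}\ \mathsf{unit}.$$

RustHorn represents $T_i$ by the set $V_i$, where $V_0=\{0,1\}^b$ and $V_i=V_{i-1}\times V_{i-1}$. Hence $\log|V_i|=b2^i$.

**Instructions.** The table recalls the instructions we need and their meaning in the CHCs [1, Appendices A and B]. An owning pointer *holds* the value of its target.

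| Instruction | Meaning in the CHCs |
|---|---|
| $\mathsf{let}\ y=\mathsf{mutbor}_\alpha\,z$, where $z$ holds $v$ | Choose any $p$. Then $y=\langle v,p\rangle$ and $z$ holds $p$. |
| $\mathsf{drop}\ y$, where $y=\langle v,p\rangle$ | Require $p=v$. |
| $\mathsf{swap}(*y,*z)$ | Exchange the current values and keep the prophecies. |
| $\mathsf{let}\ y'=*y$, where $y=\langle\langle v,p\rangle,\langle v',p'\rangle\rangle$ | Require $p=p'$. Then $y'=\langle v,v'\rangle$. |
| $\mathsf{let}\ {*o}=y$ and $\mathsf{let}\ y=*o$ | Move $y$ into or out of the owning pointer $o$. |
| $\mathsf{intro}\ \alpha$, $\ \alpha\le\beta$, $\ \mathsf{now}\ \alpha$ | No effect. |

The borrow is well typed if $\alpha$ is local and ends no later than the lifetimes in the type of $z$. It freezes $z$ until $\mathsf{now}\ \alpha$. That instruction is allowed when $\alpha$ is the earliest remaining lifetime and occurs in no variable's type. The fourth row turns $\mathsf{mut}_\alpha\mathsf{mut}_\beta T$ into $\mathsf{mut}_\alpha T$.

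We use two macros.

- $\mathsf{expect}(y,v)$ copies the target of $y$, of type $T_0$, and enters an infinite loop unless it equals the constant $v$.
- $\mathsf{permute}(s)$, for $s\in S_n$, is a sequence of swaps through references $y_0,\dots,y_{n-1}$. Afterwards the target of $y_j$ has the former content of the target of $y_{s(j)}$.

**Implementations and Clients.** An *implementation* is a function $f$ of signature $\varSigma$, together with the functions it calls. It may use all of COR. A *client* $C$ is a program with a parameterless function $\mathit{main}$ and an external function of signature $\varSigma$. We write $C[f]$ for the linked program, and say that it *returns* if some run of $\mathit{main}$ returns. A client is *single-call* if every returning run calls the external function exactly once.

Let $M(f)\subseteq V_d^{\,n}$ be the entry predicate of $f$ in the least model of its CHCs, with the trivial result omitted. We use the following instance of RustHorn's correctness theorem.

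**Fact 1 ([1, Theorem 1]).** *$C[f]$ returns if and only if the entry predicate of $\mathit{main}$ is nonempty in the least model of the CHCs of $C[f]$.*

### 2.2 Summary Schemes

Let $f\oplus g$ be the implementation that nondeterministically calls $f$ or $g$.

**Definition 1.** A *summary scheme* for $\varSigma$ consists of a set $W$ and a subset $[\![f]\!]\subseteq W$ for each implementation $f$, such that

$$[\![f\oplus g]\!]=[\![f]\!]\cup[\![g]\!].$$

It is *exact for* a class $\mathcal C$ of clients if, whenever $[\![f]\!]=[\![g]\!]$ and $C\in\mathcal C$, the program $C[f]$ returns exactly when $C[g]$ does. It is *exact* if this holds for all clients. Its *width* is $\log|W|$.

The set $W$ need not be a product over the arguments, and $[\![f]\!]$ need not be computable.

RustHorn gives an exact scheme of width $nb2^d$, namely $[\![f]\!]=M(f)$. Indeed, the clauses of $f\oplus g$ define the union, and the clauses of a client depend on $f$ only through $M(f)$. Exactness then follows from Fact 1.

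Call $(f,C)$ a *returning pair* if $C[f]$ returns. A *rectangle* is a product set that consists of returning pairs.

**Lemma 1 (Covering).** *Let a scheme be exact for a class $\mathcal C$ of single-call clients, and let $\mathcal F$ be a finite set of implementations. Then the returning pairs in $\mathcal F\times\mathcal C$ are covered by at most $|W|$ rectangles.*

*Proof.* For $C\in\mathcal C$, let $g_C$ be the $\oplus$-sum of an implementation that never returns and of all $f\in\mathcal F$ for which $C[f]$ does not return. Since $C$ is single-call, $C[g_C]$ does not return.

Let $f\in\mathcal F$. If $C[f]$ does not return, then $[\![f]\!]\subseteq[\![g_C]\!]$. Conversely, this inclusion gives $[\![f\oplus g_C]\!]=[\![g_C]\!]$. By exactness $C[f\oplus g_C]$ does not return, so neither does $C[f]$. The returning pairs are therefore the union, over $\omega\in W$, of

$$\{f\mid\omega\in[\![f]\!]\}\times\{C\mid\omega\notin[\![g_C]\!]\}.\qquad\square$$

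## 3 The Optimal Width of Summaries

We build clients that test RustHorn's tuples (§3.1), describe all possible summaries at $\varSigma$ (§3.2), and then count (§3.3).

### 3.1 Test Clients

**Lemma 2.** *For each $w\in V_d^{\,n}$ there is a single-call client $C_w$ such that $C_w[f]$ returns if and only if $w\in M(f)$.*

*Proof.* We define macros $\mathsf{make}_i(o,v)$ and $\mathsf{check}_i(o,v)$ for $v\in V_i$. The first creates a variable $o\colon\mathsf{own}\,T_i$ and the second consumes one. Expanding a macro may also append code to blocks $Q_1,\dots,Q_d$, which are initially empty.

- $\mathsf{make}_0(o,v)$ builds the constant $v$ in $o$.
- $\mathsf{check}_0(o,v)$ is $\mathsf{expect}(o,v);\ \mathsf{drop}\ o$.
- $\mathsf{make}_i(o,\langle v,v'\rangle)$ appends $\mathsf{check}_{i-1}(z,v')$ to $Q_i$ and expands to
$$\mathsf{make}_{i-1}(z,v);\ \ \mathsf{let}\ y=\mathsf{mutbor}_{\alpha_i}z;\ \ \mathsf{let}\ {*o}=y.$$
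- $\mathsf{check}_i(o,\langle v,v'\rangle)$ expands to
$$\mathsf{let}\ y=*o;\ \ \mathsf{make}_{i-1}(z,v');\ \ \mathsf{swap}(*y,*z);\ \ \mathsf{drop}\ y;\ \ \mathsf{check}_{i-1}(z,v).$$

Here $y$ and $z$ are fresh. The client $C_w$ introduces lifetimes $\alpha_d\le\dots\le\alpha_1$. It runs $\mathsf{make}_d(o_j,w_j);\ \mathsf{let}\ x_j=*o_j$ for each $j\in[n]$, calls $f(x_0,\dots,x_{n-1})$ and drops the result. It then runs

$$\mathsf{now}\ \alpha_d;\ Q_d;\ \ \mathsf{now}\ \alpha_{d-1};\ Q_{d-1};\ \ \dots;\ \ \mathsf{now}\ \alpha_1;\ Q_1$$

and returns.

*Typing.* The block $Q_i$ contains only macros of index less than $i$. So it mentions only $\alpha_1,\dots,\alpha_{i-1}$ and appends only to blocks that run later. Just before $\mathsf{now}\ \alpha_i$, every variable has type $\mathsf{own}\,T_{k-1}$ and is frozen until $\alpha_k$, for some $k\le i$. Hence $\mathsf{now}\ \alpha_i$ is allowed, and $Q_i$ consumes exactly the variables that it thaws.

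*Meaning.* The CHCs impose a conjunction of equations on the chosen prophecies. Attribute to each macro its own equations and those of all code that it appends. By simultaneous induction on $i$:

1. the equations of $\mathsf{make}_i(o,v)$ are solvable and force $o$ to hold $v$;
2. the equations of $\mathsf{check}_i(o,v)$ are solvable exactly when $o$ holds $v$.

Both claims are immediate for $i=0$. In $\mathsf{make}_i(o,\langle v,v'\rangle)$, we get $y=\langle v,p\rangle$ with $z$ holding $p$, and the appended check forces $p=v'$. In $\mathsf{check}_i(o,\langle v,v'\rangle)$, suppose $o$ holds $\langle a,a'\rangle$. After the swap, $y=\langle v',a'\rangle$ and $z$ holds $a$. The drop requires $a'=v'$, and the last check requires $a=v$.

The only remaining condition is the call, which requires $w\in M(f)$. Fact 1 concludes the proof. $\square$

### 3.2 Rearrangements

A tuple $w\in V_d^{\,n}$ corresponds to maps $u,u'\colon[n]\to V_0$ and $U_i,U'_i\colon[n]\to V_{i-1}$ for $1\le i<d$, as follows. Put

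$$a^0_j=u(j),\quad a^i_j=\langle a^{i-1}_j,U_i(j)\rangle,\qquad \bar a^0_j=u'(j),\quad \bar a^i_j=\langle\bar a^{i-1}_j,U'_i(j)\rangle .$$

Then $w_j=\langle a_j^{d-1},\bar a_j^{d-1}\rangle$. We call these maps the *coordinates* of $w$.

A *rearrangement* is a tuple $\beta=(v,v',p_1,\dots,p_{d-1})$ with $v,v'\colon[n]\to V_0$ and $p_i\in S_n$. Its relation is

$$R_\beta:=\{w\mid u=v,\ u'=v',\ \text{and } U'_i=U_i\circ p_i\text{ for }1\le i<d\}.$$

We define an implementation $f_\beta$. Put $p_0=p_d=\mathrm{id}$ and call the arguments $y_j$. For $i=d-1,\dots,0$, stage $i$ first runs $\mathsf{permute}(p_{i+1}^{-1}p_i)$. If $i\ge1$, it then replaces each $y_j$ by $*y_j$. If $i=0$, then for each $j$ it runs $\mathsf{expect}(y_j,v(j))$, overwrites the target of $y_j$ with $v'(j)$, and drops $y_j$.

**Lemma 3.** $M(f_\beta)=R_\beta$.

*Proof.* By downward induction, $y_j=\langle a^i_{p_{i+1}(j)},\bar a^i_j\rangle$ at the start of stage $i$. The swaps change this to $\langle a^i_{p_i(j)},\bar a^i_j\rangle$. For $i\ge1$, the dereference requires $U_i(p_i(j))=U'_i(j)$ and establishes the claim for $i-1$. Stage $0$ requires $u=v$ and $u'=v'$. $\square$

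Every implementation amounts to a choice among rearrangements.

**Lemma 4 (Normal Form).** *One can assign a set $\mathrm{Beh}(f)$ of rearrangements to each implementation $f$ so that*

$$M(f)=\bigcup_{\beta\in\mathrm{Beh}(f)}R_\beta\qquad\text{and}\qquad\mathrm{Beh}(f\oplus g)=\mathrm{Beh}(f)\cup\mathrm{Beh}(g).$$

The proof, in Appendix A, counts the states that ownership permits after the call.

### 3.3 The Width Theorem

The next lemma bounds the rectangles at one level. It is proved in Appendix B.1.

**Lemma 5.** *Let $1\le q\le n$, and let $\mathcal U$ be the set of maps $[n]\to[q]$ whose fibers have size at most $\lceil n/q\rceil$. Let $A\subseteq S_n$, and let $B$ be a set of pairs $(U,U')$ with $U\in\mathcal U$. If $U'=U\circ p$ for all $p\in A$ and $(U,U')\in B$, then*

$$|A|\,|B|\le n!\,|\mathcal U|\cdot\frac{(30n^2)^q}{\min(n!,\,q^{2n})}.$$

**Theorem 1 (Optimal Width).** *For all $n,b,d\ge1$, there is an exact summary scheme for $\varSigma$ of width $E(n,b,d)$. Every exact summary scheme for $\varSigma$ has width at least*

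$$E(n,b,d)-(d-1)\lceil\sqrt n\rceil\log(30n^2).$$

*Proof.* **Upper bound.** Call a level $i\in\{1,\dots,d-1\}$ *shallow* if $nb2^i\le\log n!$, and *deep* otherwise. An element $\omega$ of $W$ lists:

- two maps $u,u'\colon[n]\to V_0$;
- two maps $U_i,U'_i\colon[n]\to V_{i-1}$ for each shallow level;
- a permutation $p_i$ for each deep level.

Thus $\log|W|=E$.

Let $X_\omega$ be the set of $w$ that have the coordinates listed in $\omega$ and satisfy $U'_i=U_i\circ p_i$ at the deep levels. For a rearrangement $\beta$, let $W_\beta$ be the set of $\omega$ that list $\beta$'s data and deep permutations and satisfy $\beta$'s equations at the shallow levels. Then $R_\beta=\bigcup_{\omega\in W_\beta}X_\omega$.

Define $[\![f]\!]:=\bigcup_{\beta\in\mathrm{Beh}(f)}W_\beta$. By Lemma 4 this is a scheme, and

$$M(f)=\bigcup_{\omega\in[\![f]\!]}X_\omega. \tag{1}$$

So $[\![f]\!]$ determines $M(f)$, and the scheme is exact.

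**Lower bound.** Let $q_i=\min(|V_{i-1}|,\lceil\sqrt n\rceil)$, and regard $[q_i]$ as a subset of $V_{i-1}$. Let $\mathcal U_i$ be the set of maps in Lemma 5 for $q=q_i$. Consider all implementations $f_\beta$, and all clients $C_w$ with $U_i\in\mathcal U_i$ for every $i$. By Lemmas 2 and 3, $(f_\beta,C_w)$ is a returning pair exactly when $w\in R_\beta$. The number of such pairs is

$$2^{2nb}\prod_{i=1}^{d-1}n!\,|\mathcal U_i|.$$

In a nonempty rectangle, $(v,v')=(u,u')$ is constant, and the projection to each level satisfies the hypothesis of Lemma 5. The size of the rectangle is at most the product of the sizes of these projections. Lemma 1 now gives

$$|W|\ge2^{2nb}\prod_{i=1}^{d-1}\frac{\min(n!,\,q_i^{2n})}{(30n^2)^{q_i}}.$$

Since $\lceil\sqrt n\rceil^{2n}\ge n!$, we have $\min(n!,q_i^{2n})=\min(n!,2^{nb2^i})$. Taking logarithms finishes the proof. $\square$

For $n\ge9$, each summand of $E$ is at least $2n$. The two bounds therefore differ by a factor $1-O(\log n/\sqrt n)$, uniformly in $b$ and $d$.

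If $b2^{d-1}\le\log(n/e)$, every level is shallow and $E=nb2^d$, which is RustHorn's width. Once a level is deep, each further level adds only $\log n!$ bits to $E$, whereas RustHorn's width keeps doubling.

**Corollary 1 (Optimality of RustHorn's Sorts).** *Fix $b$ and $d$, and let $Z$ and $Z'$ be finite sets. If for every $n$ there is an exact scheme with $W=Z^n\times Z'$, then $|Z|\ge|V_d|=2^{b2^d}$.*

*Proof.* Theorem 1 gives $n\log|Z|+\log|Z'|\ge nb2^d-o(n)$. Divide by $n$ and let $n\to\infty$. $\square$

## 4 A Lower Bound for In-place Clients

The clients $C_w$ create on the order of $n2^d$ references. We now show that, for large $n$, the $nd$ references in the arguments already force a constant fraction of the same width.

### 4.1 In-place Clients

An *in-place client* is specified by $s_1,\dots,s_{d-1}\in S_n$ and a partial map $\theta$ from $[n]$ to $V_0$. It has variables $z_{i,j}\colon\mathsf{own}\,T_i$ for $i\in[d]$ and $j\in[n]$. Those with first index $i$ form *row* $i$. After introducing the lifetimes, it proceeds as follows.

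1. It fills row $0$ with zeros. For $1\le i<d$, it stores in $z_{i,j}$ a borrow of $z_{i-1,j}$ until $\alpha_i$. It borrows row $d-1$ until $\alpha_d$, passes these references to $f$, drops the result and ends $\alpha_d$.
2. For $k=d-1,\dots,1$, it runs $\mathsf{let}\ y_j=*z_{k,j}$ for all $j$, runs $\mathsf{permute}(s_k)$, drops all $y_j$ and ends $\alpha_k$.
3. It runs $\mathsf{expect}(z_{0,j},\theta(j))$ wherever $\theta$ is defined, drops row $0$ and returns.

When $\alpha_k$ ends, only the rows below $k$ remain, so this is well typed. The client is single-call.

We analyze it in the concrete heap semantics, linked with an $f_\beta$ that has $v=0$. After the call, cell $j$ of row $i\ge1$ points to cell $c_i(j)$ of row $i-1$, and cell $j$ of row $0$ contains $c_0(j)$, where

$$c_i=p_ip_{i+1}^{-1},\qquad c_0=v'\circ p_1^{-1}.$$

Indeed, in stage $i$ the reference $y_j$ points to cell $p_{i+1}(j)$ of row $i$. For $i\ge1$, that cell receives the address of cell $p_i(j)$ of row $i-1$. For $i=0$, it receives $v'(j)$. By taking $p_i=c_i\cdots c_{d-1}$ and $v'=c_0\circ p_1$, the implementation can realize *any* $c_1,\dots,c_{d-1}\in S_n$ and $c_0\colon[n]\to V_0$.

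Let $g_k$ describe row $k$ in the same way at the moment it is thawed. In round $k$ of step 2, $y_j$ points to cell $g_k(j)$ of row $k-1$. Thus $g_{k-1}(g_k(j))=c_{k-1}(g_k(s_k(j)))$, that is,

$$g_{d-1}=c_{d-1},\qquad g_{k-1}=c_{k-1}\circ g_ks_kg_k^{-1}. \tag{2}$$

The program returns exactly when $g_0$ extends $\theta$.

### 4.2 Computing Powers by Ending Borrows

We use the upper rows to interleave permutations of the two parties, and the lower rows to square the product repeatedly.

**Lemma 6.** *Let $1\le m\le d-1$ and $r=d-m$. Let $\Omega$ be a set with $3|\Omega|\le n$, and let $\ell\colon\Omega\to V_0$. There are implementations $f_\sigma$ and in-place clients $I_\tau$, indexed by $\sigma,\tau\in\mathrm{Sym}(\Omega)^r$, such that $I_\tau[f_\sigma]$ returns if and only if*

$$\ell\circ(\sigma_1\tau_1\cdots\sigma_r\tau_r)^{2^{m-1}}=\ell .$$

*Proof.* Regard $\{0,1,2\}\times\Omega$ as a subset of $[n]$. For $\epsilon\in\{1,2\}$ and $h\in\mathrm{Sym}(\Omega)$, let $J_\epsilon(h)\in S_n$ be the involution that exchanges $(0,z)$ with $(\epsilon,hz)$ for all $z$ and fixes all other points. Say that $g\in S_n$ *carries* $(h,\epsilon)$ if $g(0,z)=(0,hz)$ and $g(\epsilon,z)=(\epsilon,z)$ for all $z$. Direct evaluation gives:

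- **(a)** If $g$ carries $(h,\epsilon)$, then $g\,J_\epsilon(y)\,g^{-1}=J_\epsilon(yh^{-1})$.
- **(b)** $J_\epsilon(x^{-1})\,J_\epsilon(h)$ carries $(xh,\,3-\epsilon)$.
- **(c)** $J_\epsilon(h)\,J_\epsilon(1)\,J_\epsilon(h)^{-1}=J_\epsilon(h^2)$.

*Interleaving.* Let $\epsilon_i$ be $1$ for odd $i$ and $2$ for even $i$. We claim that, for $1\le i\le r$ and any product $h=x_1y_1x_2\cdots y_{i-1}x_i$ in $\mathrm{Sym}(\Omega)$, we can make $g_{d-i}$ carry $(h,\epsilon_i)$. Moreover, $c_{d-1},\dots,c_{d-i}$ depend only on the $x$'s, and $s_{d-1},\dots,s_{d-i+1}$ only on the $y$'s.

For $i=1$, let $c_{d-1}$ act as $x_1$ on $\{0\}\times\Omega$ and fix the other points. For $i>1$, apply the induction hypothesis to

$$h'=x_i^{-1}y_{i-1}^{-1}\cdots y_2^{-1}x_2^{-1},$$

so that $g_{d-i+1}$ carries $(h',\epsilon_{i-1})$. Choose

$$s_{d-i+1}=J_{\epsilon_{i-1}}(y_1),\qquad c_{d-i}=J_{\epsilon_{i-1}}(x_1^{-1}).$$

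By (2), (a) and (b), $g_{d-i}$ carries $(x_1y_1h'^{-1},\epsilon_i)=(h,\epsilon_i)$. This proves the claim.

*Squaring.* By the claim for $i=r$, we can make $g_m$ carry $(\sigma_1\tau_1\cdots\tau_{r-1}\sigma_r,\ \epsilon)$, where $\epsilon=\epsilon_r$. Choose $s_m=J_\epsilon(\tau_r^{-1})$. By (a),

$$g_ms_mg_m^{-1}=J_\epsilon(h^{-1}),\qquad\text{where now } h=\sigma_1\tau_1\cdots\sigma_r\tau_r .$$

For $1\le k<m$, choose $c_k=\mathrm{id}$ and $s_k=J_\epsilon(1)$. By (2) and (c), downward induction gives

$$g_ks_kg_k^{-1}=J_\epsilon\bigl(h^{-2^{m-k}}\bigr)\qquad(1\le k\le m).$$

Finally, let $c_0(\epsilon,z)=\ell(z)$, with $c_0=0$ elsewhere. Let $\theta(0,z)=\ell(z)$, with $\theta$ undefined elsewhere. Then $g_0(0,z)=\ell(h^{-2^{m-1}}z)$. So $g_0$ extends $\theta$ exactly when $\ell$ is invariant under $h^{2^{m-1}}$. All the $c_k$ are independent of $\tau$, and the $s_k$ and $\theta$ are independent of $\sigma$. $\square$

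### 4.3 The In-place Theorem

For a group $G$ and $\xi,\eta\in G^K$, write $\xi\bullet\eta=\xi_1\eta_1\cdots\xi_K\eta_K$ for the *interleaved product* [12]. The following estimate is a routine application of Fourier analysis on groups. Appendix B.2 gives the proof.

**Lemma 7.** *Let $G=(S_q)^N$ with $q\ge32$. If $\{(\xi,\eta)\in G^K\times G^K\mid\xi\bullet\eta=1\}$ is a union of $L$ product sets $A\times B$, then*

$$\log L\ge\frac{K-1}{2}\,Nq\log q .$$

**Theorem 2 (In-place Lower Bound).** *Let $n\ge2^{20}$ and $b,d\ge1$. Every summary scheme for $\varSigma$ that is exact for the in-place clients has width at least $E(n,b,d)/500$.*

*Proof.* Put $\lambda=\log n\ge20$ and $F=\sum_{i=1}^{d-1}\min(b2^i,\lambda)$. Then $E\le2nb+nF$.

First take all the permutations $c_k$ and $s_k$ ($k\ge1$) to be the identity, and let $c_0$ and $\theta$ range over all total maps. A pair returns exactly when $c_0=\theta$. Hence Lemma 1 gives

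$$\log|W|\ge nb. \tag{3}$$

If $d\le5$, then $E\le32nb$ and we are done. Assume $d\ge6$.

*Parameters.* Let $m$ be the least integer in $\{2,\dots,d-1\}$ with $b2^m\ge\lambda$, or $d-1$ if there is none. Put

$$\mu=\min(b2^m,\lambda),\quad r=d-m,\quad t=2^{m-2},\quad K=tr,\quad q=2^{\lfloor\mu/4\rfloor},\quad N=\Bigl\lfloor\frac n{6tq}\Bigr\rfloor .$$

We record four estimates.

1. Either $\mu=\lambda$ or $\mu=b2^{d-1}\ge32$, so $\mu\ge20$. Hence $32\le q\le n^{1/4}$ and $\mu/5\le\log q\le bt$.
2. The $r$ summands of $F$ with $i\ge m$ equal $\mu$. If $m=2$, the one other summand is at most $\mu$. If $m>2$, the others add up to less than $b2^m<2\lambda$. So $F\le(r+2)\mu\le3r\mu$.
3. We have $t\le\lambda/2$, so $6tq\le3\lambda n^{1/4}\le n$. Hence $N\ge1$ and $Nq\ge n/(12t)$.
4. We have $K\ge(m-1)(d-m)\ge d-2\ge4$, so $(K-1)/2\ge3K/8$.

*Reduction.* The group $G=(S_q)^N$ acts on $Y=[N]\times[q]$, with one factor for each block. Let $\Omega=\mathbb Z_{2t}\times Y$, so that $3|\Omega|\le n$. We call the first coordinate the *layer*.

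Given $\xi,\eta\in G^K$, index their entries as $\xi_{i,l}$ and $\eta_{i,l}$, for $t\le i<2t$ and $1\le l\le r$. The order is by decreasing $i$, and then by increasing $l$. For $0\le i<t$, put $\xi_{i,l}=\eta_{i,l}=1$. Define permutations of $\Omega$ by

$$\sigma_1(i,y)=(i+1,\ \xi_{i,1}y),\qquad\sigma_l(i,y)=(i,\ \xi_{i,l}y)\ \ (l\ge2),\qquad\tau_l(i,y)=(i,\ \eta_{i,l}y).$$

Then $h=\sigma_1\tau_1\cdots\sigma_r\tau_r$ maps $(i,y)$ to $(i+1,\gamma_iy)$, where $\gamma_i=\xi_{i,1}\eta_{i,1}\cdots\xi_{i,r}\eta_{i,r}$. Thus $h^{2t}$ preserves every layer. Since $\gamma_0=\dots=\gamma_{t-1}=1$, it acts on *each* of the layers $0,\dots,t-1$ as

$$\gamma_{2t-1}\cdots\gamma_t=\xi\bullet\eta .$$

We spread a name for each point of a block over these $t$ layers. By estimate 1 there is an injection $\iota\colon[q]\to V_0^{\,t}$. Let $\ell(i,(j,a))$ be component $i$ of $\iota(a)$ for $0\le i<t$, and $0$ on the other layers. Elements of $G$ preserve blocks, and $\iota$ separates the points of a block. Therefore $\ell\circ h^{2t}=\ell$ holds exactly when $\xi\bullet\eta=1$.

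Now $2t=2^{m-1}$. By Lemma 6, there is an implementation depending only on $\xi$, and an in-place client depending only on $\eta$, that form a returning pair exactly when $\xi\bullet\eta=1$. Lemmas 1 and 7 give

$$\log|W|\ge\frac{K-1}2\,Nq\log q\ge\frac{3tr}8\cdot\frac n{12t}\cdot\frac\mu5=\frac{nr\mu}{160}\ge\frac{nF}{480}.$$

Together with (3), this yields $E\le482\log|W|$. $\square$

**Corollary 2.** *Let $b=1$ and $d=\lceil2\log\log n\rceil$, and let $P=nd$ be the number of references that an in-place client creates. As $n\to\infty$, every scheme that is exact for the in-place clients has width $\Omega(P\log P)$.*

*Proof.* At least $d/2-2$ summands of $E$ equal $\log n!$, and $\log P=O(\log n)$. $\square$

For unnested references to Booleans, RustHorn needs two bits per reference. Corollary 2 shows that no constant number of bits per reference suffices under nesting, even when all references of the caller are counted.

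### 4.4 Discussions

**Other Translations.** The lower bounds use Definition 1 only through Lemma 1. They therefore also apply when functions and single-call clients are independently assigned subsets of $W$ that intersect exactly when the linked program returns. This is the situation of an exact modular CHC translation whose derivations use one fact of the summary predicate per executed call.

**Infinite Sorts.** The set $W$ may contain integers or memory arrays. Fix any injective encoding of $W$ by bit strings. Fewer than $2^{k+1}$ strings have length at most $k$. So, in each of our hard families, some returning pair is certified only by elements whose length is at least the stated lower bound minus one. This bounds bits, not the number of integer variables.

**Limitations.** The results do not bound solving time. They do not cover approximate summaries, or translations that specialize a summary to a particular caller's code. The upper bound concerns the summary's domain at the signatures $\varSigma$. By (1), RustHorn's clauses for a client can use the smaller summary through one extra clause, but we give no efficient procedure for computing that summary from a function body.

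## 5 Related Work

**Prophecy-based Verification for Rust.** Prophecy variables go back to Abadi and Lamport [2]. The pair representation of mutable references, the calculus COR and the correctness results we rely on are due to Matsushita, Tsukada and Kobayashi [1]. RustHornBelt [3] justifies the representation in the presence of unsafe libraries, and Creusot [4] and Thrust [5] build verifiers on it. We know of no earlier lower bound on the size of competing representations.

**Addresses in Summaries.** SeaHorn [6] passes memory arrays through its predicates. Summarizing a procedure by its effect on the reachable part of the heap is an established idea [7], and the permutations at our deep levels are an instance of it. Priya and Gurfinkel [8] combine an address, a cached value and a prophecy in one pointer for low-level verification. Theorem 1 shows that, at $\varSigma$, choosing between permutations and prophecies separately at each level is asymptotically optimal. Aeneas [9] uses backward functions in a functional translation, and our bounds say nothing about the size of its output.

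**Communication Complexity and Group Products.** Rectangle counting is standard [10]. Raz and Spieker [11] proved a superlinear nondeterministic lower bound for a problem about two perfect matchings. Gowers and Viola [12], answering a question of Miles and Viola [13], proved tight bounds for interleaved products over $\mathrm{SL}(2,q)$. Their mixing estimates are stronger than we need and do not hold with the same strength for alternating groups. For an exact identity test, one large irreducible representation suffices. We claim no novelty for the method of Lemma 7, which is in the spirit of [14]. Computing with words in permutations recalls Barrington's theorem [15]. The new step in §4 is that nested borrows evaluate such words in place, with length exponential in the depth.

## 6 Conclusion

For COR functions that take $n$ nested mutable references to finite data and return unit, we have determined the least width of an exact relational summary up to a factor $1-o(1)$ as $n\to\infty$. RustHorn's doubling is necessary until the prophecies at a level cost as much as a permutation, and it is avoidable afterwards. For large $n$, restricting callers to work in place saves at most a constant factor. It remains open whether in-place callers force the same leading constant.

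## A Proof of the Normal Form Lemma

We use the abstract operational semantics of [1, Appendix C.1]. Its stack frames map variables to *pre-values*, which are values in which *abstract variables* may replace subterms. Apart from $\mathsf{rand}$, it is deterministic up to the choice of fresh abstract variables.

**Fact 2 ([1, Appendix C, Theorem 3 and Lemma 1]).** *The function $\mathit{main}$ returns in the abstract semantics exactly when it returns in the concrete semantics. Every abstract configuration reachable from its entry is safe. For a configuration with one frame whose types contain no immutable references, safety implies the following.*

1. *A pre-value of type $\mathsf{mut}_\alpha T$ is an abstract variable, or has the form $\langle\hat v,X\rangle$ with $X$ an abstract variable. In the second case, this occurrence of $X$ is called a* give *of type $T$.*
2. *All other occurrences of abstract variables, called* takes, *are in frozen variables.*
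3. *Every abstract variable that occurs has exactly one give and one take, and their types are equivalent.*

*Proof of Lemma 4.* The code of $C_w$ up to and including $\mathsf{now}\ \alpha_d$ depends only on the coordinate $u$ of $w$. An *outcome* of $f$ is a pair $(u,\Phi)$, where $\Phi$ is an abstract frame that this code can reach when linked with $f$. Frames are taken up to renaming of abstract variables. Let $\mathcal O$ be the set of outcomes of all implementations.

*Counting outcomes.* The frame $\Phi$ has $n$ variables of type $\mathsf{own}\,T_i$ for each $i\in[d]$. Those with $i=d-1$ are active, and the other $n(d-1)$ are frozen.

An active variable contains no take. It therefore consists of a constant in $V_0$ and one give of each of the types $T_0,\dots,T_{d-2}$. This accounts for $n(d-1)$ gives.

All gives in $\Phi$ have types among $T_0,\dots,T_{d-2}$. These types are not equivalent to each other or to a proper component of $T_0$, because their sorts have different sizes. So no take lies strictly inside a value of type $T_0$. A frozen variable is a single chain of references, so it contains at most one take.

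There are thus at most $n(d-1)$ takes. Since gives and takes are equally many, each frozen variable has exactly one take and no give. Hence its content is a single abstract variable.

Consequently, $\Phi$ is determined by $n$ constants and, for each of the $d-1$ types, a bijection between $n$ gives and $n$ takes. Including the choice of $u$,

$$|\mathcal O|\le2^{2nb}(n!)^{d-1}. \tag{4}$$

*Identifying outcomes.* For $o=(u,\Phi)\in\mathcal O$, let $R(o)$ be the set of $w$ with coordinate $u$ such that the rest of $C_w$ returns from $\Phi$. By Lemma 2 and Fact 2, $M(f)$ is the union of the $R(o)$ over the outcomes $o$ of $f$.

The implementation $f_\beta$ is deterministic, so it has at most one outcome for each $u$. By Lemma 3, $M(f_\beta)=R_\beta$ is nonempty, and all its elements have the same $u$. Hence $R_\beta=R(o_\beta)$ for some $o_\beta\in\mathcal O$.

The relations $R_\beta$ are pairwise distinct. Indeed, $R_\beta$ fixes $v$ and $v'$, and it determines $p_i$ because $U_i$ can be the indicator of any point. So $\beta\mapsto o_\beta$ is injective. The number of rearrangements equals the right side of (4), so this map is a bijection onto $\mathcal O$.

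Define $\mathrm{Beh}(f):=\{\beta\mid o_\beta\text{ is an outcome of }f\}$. This gives the first equation of the lemma. The second holds because the outcomes of $f\oplus g$ are those of $f$ together with those of $g$. $\square$

## B Proofs of the Rectangle Bounds

### B.1 Proof of Lemma 5

Assume that $A$ and $B$ are nonempty, and put $\kappa=\lceil n/q\rceil$. Partition $[n]$ by placing two points together when every $U$ occurring in $B$ agrees on them. Let the blocks have sizes $k_1,\dots,k_s$. Each is at most $\kappa$.

Each such $U$ is constant on the blocks and determines its partner $U'$, so $|B|\le q^s$. For $p,p'\in A$, the permutation $p'p^{-1}$ preserves each such $U$, and hence each block. So $|A|\le\prod_jk_j!$.

The function $\varphi(x)=\log(x!\,q)$ is convex on $\{1,\dots,\kappa\}$. Therefore $\varphi(x)\le x\max(\varphi(1),\varphi(\kappa)/\kappa)$ on this range, and

$$|A|\,|B|\le\prod_j(k_j!\,q)\le\max\bigl(q^n,\ (\kappa!\,q)^{n/\kappa}\bigr).$$

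We have $\kappa!\le e\kappa(\kappa/e)^\kappa$, $\ n/\kappa\le q$, and $\kappa q\le n+q\le2n$. These give

$$(\kappa!\,q)^{n/\kappa}\le(\kappa/e)^n(2en)^q\le\Bigl(\frac n{eq}\Bigr)^n\Bigl(1+\frac qn\Bigr)^n(2en)^q\le n!\,q^{-n}(2e^2n)^q .$$

Hence

$$|A|\,|B|\le\frac{n!\,q^n\,(2e^2n)^q}{\min(n!,\,q^{2n})}.$$

Finally, $q^n$ is a sum of at most $(n+1)^q$ multinomial coefficients. The largest is the most balanced one, which counts maps in $\mathcal U$. So $q^n\le(n+1)^q|\mathcal U|$. The lemma follows from $2e^2n(n+1)\le30n^2$. $\square$

### B.2 Proof of Lemma 7

Let $\rho$ be an irreducible unitary representation of $G$, of dimension $\Delta$. For $\mathbf i,\mathbf j\in[\Delta]^K$, define a function on $G^K$ by

$$\phi_{\mathbf i,\mathbf j}(\xi)=\prod_{l=1}^K\rho(\xi_l)_{i_lj_l}.$$

By Schur orthogonality, these functions are pairwise orthogonal and have squared norm $(|G|/\Delta)^K$ for the counting measure. For $A\subseteq G^K$, Bessel's inequality gives

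$$\sum_{\mathbf i,\mathbf j}\Bigl|\sum_{\xi\in A}\phi_{\mathbf i,\mathbf j}(\xi)\Bigr|^2\le|A|\,(|G|/\Delta)^K .$$

Writing $\mathbf i^+=(i_2,\dots,i_K,i_1)$, we have

$$\operatorname{tr}\rho(\xi\bullet\eta)=\sum_{\mathbf i,\mathbf j}\phi_{\mathbf i,\mathbf j}(\xi)\,\phi_{\mathbf j,\mathbf i^+}(\eta).$$

Suppose that $\xi\bullet\eta=1$ throughout $A\times B$. Summing over $A\times B$ and applying the Cauchy–Schwarz inequality yields

$$\Delta\,|A|\,|B|\le\sqrt{|A|\,|B|}\ (|G|/\Delta)^K .$$

So $|A|\,|B|\le|G|^{2K}/\Delta^{2K+2}$. The equation $\xi\bullet\eta=1$ has $|G|^{2K-1}$ solutions, and therefore $L\ge\Delta^{2K+2}/|G|$.

The group $S_q$ has at most $2^q$ irreducible representations, one for each partition of $q$, and their squared dimensions add up to $q!$. One of them thus has dimension $\delta$ with

$$\delta^2\ge q!/2^q\ge\bigl(q/(2e)\bigr)^q\ge q^{q/2},$$

where the last step uses $q\ge32$. Its $N$-fold outer tensor power is an irreducible representation of $G$ with $\Delta^2\ge q^{Nq/2}$. Since $|G|\le q^{Nq}$,

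$$\log L\ge\frac{K+1}2\,Nq\log q-Nq\log q=\frac{K-1}2\,Nq\log q.\qquad\square$$
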